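# Spending Constraint Markets without Balanced Flows: Exponential and Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Vazirani gave two ascending price algorithms for Fisher markets with spending constraint step utilities. The first extends the basic algorithm of Devanur, Papadimitriou, Saberi and Vazirani, and raises all prices outside the maximal tight set by a common factor. The second adds balanced flows and runs in polynomial time. Whether the first is polynomial was left open.

We show that it can take $2^{\Omega(n)}$ phases on linear markets with $n$ goods. With one spending constraint buyer added, it can make and undo the same forced allocation $2^{\Omega(n)}$ times.

Our main result is that the algorithm is not even pseudo-polynomial. Let $N$ be the product of the number of goods, the total money and the largest rate, all data being integral. We construct linear markets, in which each buyer has one dollar and wants at most two goods, that take $N^{\Omega(\log N/\log\log N)}$ phases. We also prove that every spending constraint market without utility for money takes at most $N^{O(\log n)}$ phases, whereas the earlier bound was exponential in $n$. For markets of polylogarithmic treewidth our bounds meet at $N^{\Theta(\log N/\log\log N)}$.

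**Key words:** Market equilibrium, Fisher's model, spending constraint utilities, primal-dual algorithms, lower bounds, parametric flows.

## 1 Introduction

There is a simple way to look for an equilibrium in a market whose goods are substitutes. Start with low prices and raise them in proportion. Freeze a set of goods when its price exhausts the money available to it, and release it when more money becomes available.

Devanur, Papadimitriou, Saberi and Vazirani [4] turned this idea into an exact algorithm for linear Fisher markets. Vazirani [8] extended it to spending constraint step utilities; we follow him in calling the extension *Algorithm 1*. Both papers reach polynomial time only after modifying the algorithm so that a *balanced flow* selects the prices to be raised. Both leave open whether the modification is needed.

Spending constraints raise a further issue. The algorithm must commit to *forced allocations*, and must sometimes take them back. A central concern of [8] is to keep this backtracking from taking exponential time.

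We show that Algorithm 1 takes exponentially many phases in the worst case, and that its backtracking can be exponential although prices only rise. These examples have exponentially large budgets. The bound of [8] on the number of phases is exponential even when budgets and rates are small, so it is natural to ask what happens in that case. The answer lies strictly between polynomial and exponential: on inputs written in unary, the worst case of Algorithm 1 is quasi-polynomial.

### 1.1 Comparison with earlier work

Our lower bounds concern the algorithm, not the problem. Equilibria can be found in strongly polynomial time, as shown by Orlin [7] for linear utilities and by Végh [10] for spending constraint utilities. The latter uses the convex program of Birnbaum, Devanur and Xiao [1].

For Algorithm 1, [8] proves a bound of $Mn^2U^{2n}$ phases, where $M$ is the total money and $U$ the largest rate. We know of no earlier superpolynomial lower bound. Vazirani [9, Section 11] gives markets on which one phase of the algorithm of [4] makes exponentially small progress in total surplus. Chaudhury and Mehlhorn [3] prove polynomial lower bounds for balanced flow algorithms in exchange markets.

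Our basic gadget is an uncapacitated form of the counting gadget of Disser and Skutella [5], which simplifies Zadeh's examples [11] for the successive shortest path algorithm. That algorithm is pseudo-polynomial, so a simulation of it cannot by itself give our unary lower bound.

The upper bound uses the idea, familiar from [7], that an edge with much flow keeps its ends tied together. The form of our bounds recalls those of Carstensen [2] and Gusfield [6] for parametric shortest paths, though we do not use their results.

### 1.2 Overview of the ideas

On a linear market, Algorithm 1 follows the equilibrium under a rising price ceiling. It therefore suffices to exhibit many approximate equilibria, without tracing any events. Over a short range of prices, the market behaves like a flow network whose nodes absorb flow as their potentials rise.

We would like such a network to repeat its behavior many times. Absorption prevents this, and with small numbers it cannot be made negligible. Instead we cancel it exactly, by placing every node between two counting gadgets. This multiplies the number of nodes by $O(k)$ and the number of states by $2^k$. The gadgets need nodes of weight $2^{O(k)}$, but this cost does not compound. The step can be applied $k/\log k$ times within total size $2^{O(k)}$.

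For the upper bound, we use the fact that a frozen set has an integral price. A group of goods that moves together, and whose price is not close to an integer, either stays active or is tied to another good. After cutting the run into polynomially many pieces, the number of such groups halves on each piece.

## 2 Fisher's model, Algorithm 1 and the results

There is a set $A$ of $n\ge2$ goods, with one unit of each. Buyer $i$ has $e(i)$ dollars, and $M=\sum_i e(i)$. Her utility for each good is given by *segments* of decreasing rates. A segment $\sigma$ of good $j$ lets her spend up to $\mathrm{value}(\sigma)$ dollars at *bang per buck* $\mathrm{rate}(\sigma)/p_j$.

We discard segments of rate zero. Money, values and rates are positive integers, and $U$ is the largest rate. Every good has a segment, and the segments of $i$ have total value at least $e(i)$. As in the presentation of Algorithm 1 in [8], there is no utility for money.

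A buyer is *linear* if she has one segment, of value $e(i)$, for each good she wants. The *graph of the market* joins two goods if some buyer wants both. Put
$$N=nMU,\qquad \Delta=nU^n .$$

### 2.1 The algorithm

At any moment some segments are *allocated*. Each buyer $i$ also has a *current partition*, consisting of unallocated segments with a common bang per buck $\alpha_i$. The network $\mathcal N$ has the following edges:

- from the source $s$ to each good $j$, with capacity $p_j$ less the value allocated on $j$;
- from $j$ to $i$ for each segment of $j$ in the current partition of $i$, with capacity its value;
- from each buyer $i$ to the sink $t$, with capacity $e(i)$ less the value allocated to $i$.

Initially nothing is allocated, all prices are $1/n$, and each current partition consists of the buyer's best segments. The price of a good without an edge to a buyer is then lowered until it gets one. So prices are always at least $1/(nU)$.

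The algorithm repeatedly finds the min-cut with the largest source side. Goods and buyers on that side are *frozen*, and the others are *active*; we call this their *status*. Segments on edges from frozen goods to active buyers are allocated. The prices of active goods are then raised by a common factor, and edges from active goods to frozen buyers are dropped. The cut is recomputed at each of the following events.

1. A set of active goods goes tight, i.e., a min-cut with a larger source side appears.
2. A segment of a frozen good enters the current partition of an active buyer. Its edge is added.
3. An allocated segment of an active good falls to bang per buck $\alpha_i$ for its frozen buyer $i$. It is *deallocated* and its edge is added.
4. An active buyer is left without edges. Her next best segments become current, before any price rises.

The algorithm stops when all goods are frozen. A *phase* ends whenever some active good becomes frozen. By [8, Lemma 13 and Theorem 17], the algorithm terminates and maintains two invariants.

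**Invariant 1:** Segments of $i$ with bang per buck above $\alpha_i$ are allocated, and those below $\alpha_i$ are not. The allocated ones have total value at most $e(i)$.

**Invariant 2:** A max-flow in $\mathcal N$ saturates all edges out of $s$.

### 2.2 The results

**Theorem 1** *For each $k\ge2$ there is a linear market with $2k+2$ goods, $6k+2$ buyers and $O(k)$-bit data on which Algorithm 1 executes at least $2^{k-1}-1$ phases. There is also a market with $O(k)$-bit data and one more buyer, the only nonlinear one, on which the same segment is deallocated at least $2^{k-1}-1$ times.*

**Theorem 2** *There are linear markets, with $N$ arbitrarily large, on which Algorithm 1 executes $N^{\Omega(\log N/\log\log N)}$ phases. Each buyer has one dollar and wants at most two goods, and the graph of the market has treewidth $O(\log N)$.*

**Theorem 3** *On every market as above, Algorithm 1 executes at most $\min\{M2^n,\ N^{O(\log n)}\}$ phases. If the graph of the market has treewidth $O(\log^c N)$ for a constant $c$, it executes at most $N^{O(\log N/\log\log N)}$ phases.*

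## 3 Stages and the flow of money

A *stage* lasts from one computation of the cut to the next. It has *length* $\tau\ge0$ if active prices are multiplied by $e^\tau$ during it. The last stage, in which all goods are frozen, is taken to go on forever.

We carry a max-flow in $\mathcal N$ along the run. When prices rise, we update it by augmenting along simple paths. The active vertices are exactly those that can reach $t$ in the residual graph when the cut is computed.

Let $f_{ij}$ be the flow on $(j,i)$ plus the value of the segments of $j$ allocated to $i$. Edges that get allocated cross the cut forward, so they are saturated. Dropped edges cross it backward, so they are empty. We insert a deallocated segment as a saturated edge, and other new edges as empty ones. Hence none of these operations changes $f$. The *surplus* of $i$ is $e(i)-\sum_jf_{ij}$.

**Lemma 4** *The following hold.*

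*(a) $\sum_if_{ij}=p_j$. A buyer's surplus is nonnegative, never increases, and is zero while she is frozen.*

*(b) If $f_{ij}$ is not an integer, then $(j,i)$ is an edge of $\mathcal N$, and $i$ and $j$ have the same status.*

*(c) In a stage of length $\tau$, $f_{ij}$ changes by at most $M\tau$. It changes only if both $i$ and $j$ are active.*

*(d) A good that is active in a stage of length zero is active in the next stage.*

*(e) The price of a frozen good is rational with denominator at most $\Delta$.*

**Proof :** Part (a) follows from Invariant 2, since augmentation never reduces the flow on an edge into $t$. In (b), the edge is neither empty nor saturated, so it has residual arcs in both directions.

For (c), augmenting paths avoid frozen vertices. Their total value is the increase in total price, which is at most $M(1-e^{-\tau})\le M\tau$. For (d), the flow does not change and no edge between active vertices is removed, so their residual paths to $t$ survive.

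Part (e) is the argument of [4]. Consider the graph of pairs with $f_{ij}$ nonintegral, and let $S$ be the set of goods in the component of a frozen good $j$. The buyers of this component are frozen, so they have no surplus. It follows that every buyer spends an integral amount on $S$, and $p(S)$ is an integer.

Two goods with edges to the same buyer have prices in the ratio of two rates. A spanning tree therefore gives a positive integer $D$ such that $Dp_l/p_j$ is an integer at most $U^{n-1}$ for all $l\in S$. Now $p_j=Dp(S)\big/\sum_{l\in S}(Dp_l/p_j)$. △

## 4 Equilibria under a price ceiling

Consider a linear market. Prices $0<p_j\le x$ form an *$\eta$-equilibrium under ceiling $x$* if the buyers can spend all their money so that:

- each buyer spends only on goods whose bang per buck is at least $e^{-\eta}$ times her best;
- the total $F_j$ spent on $j$ is at least $e^{-\eta}p_j$, and is at most $e^\eta p_j$ if $p_j<x$.

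At any moment of the run, define *the ceiling* to be $e^\tau/n$, where $\tau$ is the total length elapsed. No price exceeds it.

**Lemma 5** *In any market, a linear buyer $i$ has $f_{ij}>0$ only on her best goods. If she has surplus, one of her best goods is priced at the ceiling. Consequently, in a linear market the current prices form a $0$-equilibrium under the current ceiling.*

**Proof :** Suppose nothing has yet been allocated to $i$, she is active, and $(j,i)$ is an edge. If the edge is unsaturated, then $j$ is active. If it is saturated, the only residual arc out of $i$ leads to $j$, so again $j$ is active. Hence nothing is ever allocated to $i$, and by Invariant 1 her edges come from her best goods.

If she has surplus, she has always been active. Her initial edges have then never been dropped, and their goods have always been active. One of these goods started at price $1/n$, so it is at the ceiling. For the last assertion, let each buyer spend her surplus on such a good. △

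The next lemma is a quantitative form of the uniqueness argument in [8, Section 4].

**Lemma 6** *If $p$ and $p'$ are $\eta$-equilibria under the same ceiling $x$, then $|\ln(p_j/p'_j)|\le2n\eta$ for all $j$.*

**Proof :** Put $d_j=\ln(p_j/p'_j)$. By symmetry, suppose that some $d_j>2n\eta$. Sort the positive $d_j$ together with $0$. Two consecutive numbers differ by more than $2\eta$; let $S$ be the set of goods above this gap. Then $d_j>2\eta$ and $d_j-d_l>2\eta$ for all $j\in S$ and $l\notin S$.

If a buyer spent on $j\in S$ at $p$ and on $l\notin S$ at $p'$, multiplying her two bang per buck inequalities would give $d_j-d_l\le2\eta$. So whoever spends on $S$ at $p$ spends everything on $S$ at $p'$. Since $p'_j<p_j\le x$ on $S$,
$$e^{-\eta}p(S)\le F(S)\le F'(S)\le e^\eta p'(S).$$
This contradicts $d_j>2\eta$ on $S$. △

## 5 Storage networks

A *storage network* is a directed graph with a root $\rho$ and real arc costs $c_{uv}$. Each node $v\ne\rho$ has a positive integer *weight* $w_v$ and a real *supply* $b_v$, with $\sum_vb_v=0$. Write $W=\sum_{v\ne\rho}w_v$.

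A *state* consists of node potentials $z$ and arc flows $g\ge0$ such that
$$z_u-z_v\le c_{uv},\quad\text{with equality if }g_{uv}>0,\tag{1}$$
$$w_vz_v+\mathrm{out}_g(v)=b_v\quad\text{for all }v\ne\rho.\tag{2}$$
Here $\mathrm{out}_g(v)$ is the net outflow of $v$.

A *staircase of length $L$* for a node $o$ is a sequence of $L$ states in which both $z_o$ and $z_\rho-z_o$ increase by at least $1$ at every step. Section 6 will turn staircases into phases.

### 5.1 The fold

Fix $k\ge2$ and put $\Gamma=k2^{k+3}$. For $h>0$ and $\gamma\ge\Gamma h$, the *$(h,\gamma)$-fold* has nodes $a_i,\bar a_i$ at each level $0\le i\le k$. We say that it goes from the terminal $a_k$ to the terminal $\bar a_k$.

For $i<k$, the nodes $a_i$ and $\bar a_i$ have weight $1$ and supplies $2^i\gamma$ and $-2^i\gamma$, respectively. For $1\le i\le k$ there are four arcs, each of cost $2^{i-2}h$:
$$a_{i-1}\to a_i,\qquad a_{i-1}\to\bar a_i,\qquad a_i\to\bar a_{i-1},\qquad \bar a_i\to\bar a_{i-1}.$$
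A *shorted* fold also has arcs of cost $0$ in both directions between $a_0$ and $\bar a_0$.

**Lemma 7** *Let $q$ be an odd integer with $|q|<2^k$. There is a number $\theta$, depending only on $k,q,h$, with $|\theta|\le\Gamma h/16$ and the following property. Suppose the terminals have potentials $\xi,\bar\xi$ with*
$$|\xi|,|\bar\xi|\le3\cdot2^kh,\qquad|\xi-\bar\xi-qh|<h .$$
*Then there are flows, and internal potentials of absolute value at most $2^{k+2}h$, that satisfy (1) on the fold and (2) at its internal nodes. The net flows from $a_k$ and $\bar a_k$ into the fold are, respectively,*
$$q\gamma+k\xi+\theta\qquad\text{and}\qquad-q\gamma+k\bar\xi-\theta.\tag{3}$$
*If $\xi-\bar\xi=qh$, the same holds for the shorted fold. In that case any further amount $\phi$ with $|\phi|\le\gamma/2$ can be sent from $a_k$ to $\bar a_k$.*

**Proof :** Put $q_k=q$ and $q_{i-1}=2^{i-1}-|q_i|$. For $i\ge1$, $q_i$ is odd and $|q_i|<2^i$. Hence $q_0=0$. Define
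$$z_{a_{i-1}}=\min(z_{a_i},z_{\bar a_i})+2^{i-2}h,\qquad z_{\bar a_{i-1}}=\max(z_{a_i},z_{\bar a_i})-2^{i-2}h .$$
All inequalities in (1) hold, and $z_{a_i}+z_{\bar a_i}=\xi+\bar\xi$ at every level. The differences $y_i=z_{a_i}-z_{\bar a_i}$ satisfy
$$y_{i-1}=2^{i-1}h-|y_i|.\tag{4}$$
By induction $|y_i-q_ih|<h$. So $y_i$ has the sign of $q_i$ for $i\ge1$.

For each $i\ge1$, two arcs satisfy (1) with equality. One goes from $a_{i-1}$ to the node of level $i$ with the lower potential, and the other goes from the node with the higher potential to $\bar a_{i-1}$. Put $|q_i|\gamma$ units on each. The net flow from $a_i$ to level $i-1$ is then $q_i\gamma$, and that from $\bar a_i$ is $-q_i\gamma$. For $i<k$, the net outflow of $a_i$ is thus $(|q_{i+1}|+q_i)\gamma=2^i\gamma$, which is its supply. The same holds for $\bar a_i$ with signs reversed.

Ignoring directions, these $2k$ arcs form two disjoint paths, each running from a terminal through one node of every level. The paths depend only on $q$. The node of level $i$ on the path of $a_k$ has potential $\xi+\theta_i$, where $\theta_i$ is a signed sum of costs and $|\theta_i|\le2^{k-1}h$. The other node of that level has potential $\bar\xi-\theta_i$. Let $\theta=\sum_{i<k}\theta_i$. The bounds on $\theta$ and on the potentials follow.

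To obtain (2), send to each internal node $v$ the signed amount $z_v$ from its terminal, along its path. This gives (3). The flow on an arc changes by at most $k2^{k+2}h\le\gamma/2$, so each arc of the paths still carries at least $\gamma/2$.

Finally, if $\xi-\bar\xi=qh$, then $y_0=0$. The amount $\phi$ can be routed down one path, across a shorting arc, and up the other path. △

Let $H_1$ be a $(1,\Gamma)$-fold from the root to a node $o$ of weight $\Gamma-k$ and supply $0$. By (3), equation (2) at $o$ reads $\Gamma z_o=q\Gamma+\theta$. So for each odd $q$ with $|q|<2^k$, there is a state with
$$z_o=q+\theta/\Gamma,\qquad z_\rho=2q.$$
Since $|\theta/\Gamma|\le1/16$, these states form a staircase of length $2^k$ for $o$.

### 5.2 Making a network repeat itself

**Lemma 8** *Suppose $H$ has $\nu$ nodes including the root, total weight $W$, and a staircase of length $L$ whose potentials are at most $R\ge1$ in absolute value. Then there is a network $H'$ with $(4k+2)\nu+1$ nodes and a staircase of length $2^kL$, whose potentials are at most $2^{k+4}WR$ in absolute value. If the largest weight in $H$ is $w$, the largest weight in $H'$ is at most $\max\{(2k+1)w,\Gamma\}$.*

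**Proof :** Put $\lambda=2k+1$ and $h=4WR$. The old root $\rho$ becomes an ordinary node; set $w_\rho=1$ and $b_\rho=0$. Keep the arcs and costs of $H$, and add a new root $\rho'$. For each node $v$ of $H$, including $\rho$, do the following.

- Give $v$ weight $\lambda w_v-2k\ge1$ and supply $\lambda b_v$.
- Add a node $v^*$ of weight $\Gamma-k$ and supply $0$.
- Add an $(h,\gamma_v)$-fold from $\rho'$ to $v$, where $\gamma_v=(\Gamma+2\lambda w_v)h$. It is shorted if $v=\rho$.
- Add an $(h,\Gamma h)$-fold from $v$ to $v^*$.

Supplies still sum to zero. Take a state $(\zeta,g)$ of the given staircase and an odd $q$ with $|q|<2^k$. All the new folds have the same $\theta$. Put flow $\lambda g$ on the old arcs, and set
$$z_{\rho'}=3qh+\zeta_\rho,\qquad z_v=2qh+\zeta_v,\qquad z_{v^*}=qh+\theta/\Gamma .$$
Condition (1) holds on the old arcs. These potentials are at most $3\cdot2^kh$ in absolute value. The potential difference across each new fold is within $h/2$ of $qh$, and equals $qh$ across the shorted one. So Lemma 7 supplies potentials and flows inside all the new folds. It remains to check (2) at their terminals.

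At $v^*$, the left side of (2) is $\Gamma z_{v^*}-q\Gamma h-\theta=0$.

At an old node $v$, it is
$$\begin{aligned}
&(\lambda w_v-2k)z_v+\lambda\,\mathrm{out}_g(v)+(-q\gamma_v+kz_v-\theta)+(q\Gamma h+kz_v+\theta)\\
&\qquad=\lambda w_v(z_v-2qh)+\lambda\,\mathrm{out}_g(v)\\
&\qquad=\lambda\big(w_v\zeta_v+\mathrm{out}_g(v)\big).
\end{aligned}$$
For $v\ne\rho$ this is $\lambda b_v$, as required.

For $v=\rho$, call this quantity $\phi$. Summing (2) over $H$ gives $\mathrm{out}_g(\rho)=\sum_{v\ne\rho}w_v\zeta_v$. Hence $|\phi|\le\lambda(W+1)R\le\gamma_\rho/2$. Sending $\phi$ from $\rho'$ to $\rho$ through the shorted fold gives (2) at $\rho$.

Order the resulting $2^kL$ states first by $q$, and then as in the old staircase. For fixed $q$, the increments of $z_o$ and $z_{\rho'}-z_o$ are those of the old staircase. When $q$ increases by $2$, they are at least $4h-2R$ and $2h-4R$, which both exceed $1$. All potentials are at most $2^{k+2}h$ in absolute value. △

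Let $H_d$ be obtained from $H_1$ by $d-1$ applications of Lemma 8.

**Corollary 9** *Let $d=\lfloor k/\log_2k\rfloor$. Then $H_d$ has a staircase of length $2^{kd}$. Its numbers of nodes and arcs and its total weight are $2^{O(k)}$. All costs and supplies, and all potentials and flows of the staircase, are $2^{O(kd)}$ in absolute value. Its underlying graph has treewidth at most $d+2$.*

**Proof :** There are at most $(4k+3)^d=2^{O(k)}$ nodes, and weights are at most $\Gamma(2k+1)^d=2^{O(k)}$. Each application multiplies the bound on potentials by $2^{O(k)}$. The costs, supplies and flows that it creates are at most $2^{O(k)}h$, and later applications multiply them by at most $(2k+1)^d$.

A fold, shorted or not, has treewidth at most $3$: take pairs of consecutive levels as bags. The graph $H'-\rho'$ consists of $H$ and subgraphs of folds, each attached at one node. So the treewidth of $H'$ is at most $1+\max\{3,\mathrm{tw}(H)\}$. △

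## 6 From storage networks to linear markets

Let $H$ have $E$ arcs and a staircase of even length $L$. We first remove the supplies. Replace $z_v$ by $z_v-b_v/w_v$ and $c_{uv}$ by $c_{uv}-b_u/w_u+b_v/w_v$, omitting the terms of the root. This preserves (1) and the staircase, and turns (2) into
$$w_vz_v+\mathrm{out}_g(v)=0.\tag{5}$$
Let $R\ge1$ bound all $|c_{uv}|$, all $|z_v|$ and the sum of all arc flows, in each state considered.

Let $T$ be a tree with $K$ vertices and labels $\pi_\ell\in[1/2,2]$, having a vertex $0$ with $\pi_0=1$. It will let us represent costs by small rates. Put
$$D=2K^2+E,\qquad Q=4DK,\qquad w_\rho=4W .$$

**Goods.** There is a good $(v,\ell)$ for each $v\ne\rho$ and $\ell\in T$, and one good $(\rho,0)$. Their *base prices* are
$$P(v,\ell)=Qw_v\pi_\ell\Big/\sum_{\ell'\in T}\pi_{\ell'} .$$
For $v\ne\rho$ we have $D\le P(v,\ell)\le P(\rho,0)/2\le16DW$. Round each such price up or down to an integer $I(v,\ell)$, so that $\sum_\ell I(v,\ell)=Qw_v$. Put $I(\rho,0)=100DW$.

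**Buyers.** There are three kinds, all linear. We give each a *resting* spending.

- For each $v\ne\rho$ and each edge $\ell\ell'$ of $T$, a *tree buyer* has $4K$ dollars. She wants $(v,\ell)$ and $(v,\ell')$, with rates in the ratio $\pi_\ell:\pi_{\ell'}$. At rest she spends $2K$ on each.
- For each arc $uv$, an *arc buyer* has one dollar. She wants one good $j$ of $u$ and one good $j'$ of $v$, with rates $r$ and $r'$ such that
$$\left|\ln\frac{rP(j')}{r'P(j)}-\varepsilon c_{uv}\right|\le\eta.\tag{6}$$
At rest she spends her dollar on $j$.
- These buyers put less than $D$ on any good. For each good $j$, one more buyer wants only $j$, at rate $1$. Her money brings the resting spending on $j$ up to $I(j)$.

With $n$ the number of goods, the parameters must satisfy
$$0<\varepsilon\le\frac1{10nQWR^2},\qquad\eta=\varepsilon^2R^2.\tag{7}$$
In particular $2n\eta\le\varepsilon/5$.

**Lemma 10** *For each state $(z,g)$ considered, the prices $\hat p(v,\ell)=P(v,\ell)e^{\varepsilon z_v}$ form an $\eta$-equilibrium under the ceiling $x=\hat p(\rho,0)$.*

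**Proof :** Since $\varepsilon R\le1/10$, all other prices are below $x$.

Let the buyer of arc $uv$ move $\varepsilon Qg_{uv}\le1$ dollars from $j$ to $j'$. By (6), the logarithm of the ratio of her bang per buck on $j'$ to that on $j$ is within $\eta$ of $\varepsilon(z_u-z_v-c_{uv})$. By (1), she may always spend on $j$, and may spend on $j'$ when $g_{uv}>0$.

By (5), the goods of $v\ne\rho$ now receive $Qw_v(1+\varepsilon z_v)$ in total. We use the tree buyers to redistribute this sum so that $(v,\ell)$ receives $P(v,\ell)(1+\varepsilon z_v)$. The amount to be moved across an edge of $T$ is the total discrepancy on one side of it. This is at most
$$K+\varepsilon QWR+\varepsilon QR\le2K,$$
where the terms come from rounding, from the change of prices, and from arc buyers. Each tree buyer is indifferent between her two goods, so she can move this amount.

Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, each of these goods receives its price up to a factor $e^{\pm\eta}$. The good $(\rho,0)$ receives at least $100DW-1\ge x$. △

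**Lemma 11** *Algorithm 1 executes at least $L/2-1$ phases on this market. The same holds if every buyer is split into copies having one dollar each.*

**Proof :** Splitting does not affect Lemma 10. Let $x_1<\dots<x_L$ be the ceilings given by the staircase. By Lemmas 5, 6 and 10, when the ceiling of the run is $x_r$, the logarithm of the algorithm's price of $(o,0)$ is within $\varepsilon/5$ of $\ln\hat p(o,0)$ for the $r$-th state.

Between $x_r$ and $x_{r+1}$, therefore, both $\ln p(o,0)$ and $\ln x-\ln p(o,0)$ increase by at least $3\varepsilon/5$. So the good $(o,0)$ is active during part of this interval and frozen during part of it. In any two consecutive intervals it passes from active to frozen at least once. The $L-1$ intervals contain $L/2-1$ disjoint consecutive pairs. △

## 7 Exponentially many phases and deallocations

**Proof of Theorem 1 :** Apply Section 6 to $H_1$, with $T$ a single vertex. There are $2k+2$ goods, $4k$ arc buyers and $2k+2$ other buyers. We may take $R$ and $1/\varepsilon$ to be $2^{O(k)}$, so (6) can be met with rates of $O(k)$ bits. Lemma 11 gives the first assertion.

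For the second, we use two other states of $H_1$ for each $q$, with $R$ chosen to cover them. Before supplies are removed, they are given by
$$z_o=q+\theta/\Gamma,\qquad z_\rho=z_o+q\pm\tfrac12 .$$
By (4), $y_0=z_{a_0}-z_{\bar a_0}$ is $1/2$ in one of them and $-1/2$ in the other. List all these states by increasing $z_\rho$. The two states of each $q$ are adjacent in the list. So $y_0$ changes sign at least $2^k$ times, and passes from negative to positive at least $2^{k-1}$ times. In every state, $\hat p(a_0)/\hat p(\bar a_0)=\mu e^{\varepsilon y_0}$, where $\mu=e^{-2\varepsilon\Gamma}$.

Multiply all money, and the prices $\hat p$, by $\Lambda=\lceil4/\eta\rceil$. Add a buyer with two dollars and two segments: $\sigma$, of value $1$, on $a_0$, and $\bar\sigma$, of value $2$, on $\bar a_0$. Choose $\mathrm{rate}(\sigma)/\mathrm{rate}(\bar\sigma)$ within a factor $e^{\varepsilon/20}$ of $\mu$.

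We claim that the algorithm still follows $\hat p$. Let the linear buyers spend their surplus as in Lemma 5. Their total spending $F_j$ satisfies $F_j\ge p_j-2$, and $F_j\le p_j$ if $p_j<x$. Also $F_j\ge\Lambda$, because of the buyer who wants only $j$. So once $x\ge\Lambda$, all prices are at least $\Lambda$, and they form an $\eta$-equilibrium for the linear buyers alone. Lemma 6 applies as before.

Since $2/5+1/20<1/2$, at the ceiling of each listed state the new buyer strictly prefers $\sigma$ if $y_0<0$, and strictly prefers $\bar\sigma$ if $y_0>0$.

Consider the first passage from $y_0<0$ to $y_0>0$. The ratio $p(a_0)/p(\bar a_0)$ increases only while $\bar a_0$ is frozen. Hence there is a moment, inside a stage of positive length, at which $\bar a_0$ is frozen and she strictly prefers $\bar\sigma$. If she had surplus then, she would be active, and $\bar\sigma$ would be unallocated and current. This would be an edge from a frozen good to an active buyer, and no such edge exists inside a stage. So from then on she has no surplus.

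Afterwards, whenever she strictly prefers $\sigma$, she still spends at least a dollar on $\bar\sigma$. By Invariant 1, $\sigma$ is then allocated. Whenever she strictly prefers $\bar\sigma$, the segment $\sigma$ is not allocated, since otherwise Invariant 1 would force her to be allocated three dollars' worth. Thus each later passage from $y_0<0$ to $y_0>0$ deallocates $\sigma$. △

## 8 A superpolynomial bound with small numbers

For $H_d$, condition (6) asks for more precision than one ratio of small integers can give. We obtain it from finite differences of the logarithm.

**Lemma 12** *Let $m\ge2$ and $Y\ge m^2$ be integers, and let $|y|\le1/(2Y)$. There is a sequence of numbers in $[1/2,2]$, starting at $1$ and having at most $3Y2^m$ steps, whose last term $\pi$ satisfies $|\ln\pi-y|\le Y^{-m/2}$. Each step multiplies by a ratio of two integers in $[Y,2Y]$.*

**Proof :** For $1\le j\le m$, let
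$$\delta_j=\sum_{i=0}^j(-1)^{i+1}\binom ji\ln(Y+i)=(j-1)!\int_{[0,1]^j}\frac{du_1\cdots du_j}{(Y+u_1+\dots+u_j)^j}.$$
The integral shows that $\delta_1\ge1/(2Y)$ and $0<\delta_m\le(m/Y)^m\le Y^{-m/2}$. For $j<m$ it gives
$$\delta_j/\delta_{j+1}\le Y\big(1+(j+1)/Y\big)^{j+1}\le3Y.$$
Greedy expansion therefore writes $|y|$, up to error $\delta_m$, as $\sum_{j=2}^mn_j\delta_j$ with integers $0\le n_j\le3Y$.

Each $\delta_j$ is a sum of $2^{j-1}$ logarithms of permitted ratios. So $y$ is approximated by a sum of at most $3Y2^m$ such logarithms. Each term, and the whole sum, is at most $\ln2$ in absolute value.

While terms of both signs remain, take a negative term if the running sum is nonnegative, and a positive term otherwise. Then take the remaining terms. All partial sums lie in $[-\ln2,\ln2]$, and their exponentials form the required sequence. △

**Proof of Theorem 2 :** Take $H_d$ from Corollary 9 and remove its supplies. We may take $R=2^{O(kd)}$. For an integer constant $C$ to be fixed below, put
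$$\varepsilon=2^{-Ckd},\qquad Y=2^k,\qquad m=4Cd.$$
Then $Y^{-m/2}=\varepsilon^2\le\eta$. For all large $k$ we have $m\le k$ and $m^2\le Y$.

Let $T$ consist of one path for each arc $uv$, all starting at vertex $0$ and otherwise disjoint. Label the path of $uv$ by Lemma 12, and choose the two goods of its arc buyer, as follows.

- If $v\ne\rho$, use $y=\varepsilon c_{uv}$. The goods are $(u,0)$ and $(v,\ell)$, where $\ell$ is the end of the path.
- If $v=\rho$, use $y=-\varepsilon c_{uv}$. The goods are $(u,\ell)$ and $(\rho,0)$.

In both cases the rates $r=w_u$ and $r'=w_v$ satisfy (6). The rates of tree buyers can be taken to be at most $2Y$.

We have $K\le1+3\cdot4^kE$. Hence $n$, $Q$, $M$ and $U$ are $2^{O(k)}$, with constants independent of $C$. We can therefore fix $C$ so that (7) holds and $\varepsilon R\le1/(2Y)$, as Lemma 12 requires.

Split the buyers into copies having one dollar each. Since $M\ge W\ge2^k$, we have $N=2^{\Theta(k)}$. By Lemma 11, the number of phases is at least
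$$2^{kd-1}-1=N^{\Omega(\log N/\log\log N)}.$$
The graph of the market is obtained from $H_d$ by subdividing arcs and attaching pendant paths. So its treewidth is at most $d+2$. △

## 9 Establishing quasi-polynomial running time

We return to arbitrary spending constraint markets. The prices, flows and surpluses of a stage will mean their values at its beginning. Write $\|y\|$ for the distance from $y$ to the nearest integer.

An *interval* is a set of consecutive stages. A good is *settled* on an interval $I$ if its status is constant on $I$. Restrict the graph of the market to the unsettled goods, and keep only the edges whose ends have the same status in every stage of $I$. The components of this graph are the *blocks* of $I$. If $J\subseteq I$, each block of $J$ is a union of blocks of $I$.

**Lemma 13** *Let $I$ be an interval and $\mathcal X$ a family of nonempty sets of goods. Then $I$ can be divided into at most $(|\mathcal X|+1)N^{O(1)}$ intervals, none of which has a member of $\mathcal X$ as a block.*

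**Proof :** Put $\beta=1/(2n^2M^2U)$. Divide $[0,M]$ into *cells* at all multiples of $1/2$, and at all points $y$ with $\|y\|=(1+\beta)^l/(2\Delta^2)$ for an integer $l\ge0$. There are $O(M\beta^{-1}\log\Delta)=N^{O(1)}$ cells. Call a cell *short* if it touches an integer; its length is less than $\Delta^{-2}$. Any other cell has length at most $\beta\|y\|$ for each of its points $y$.

Fix a good $j_X$ in each $X\in\mathcal X$. Cut $I$ between two consecutive stages whenever:

1. some buyer's surplus becomes zero;
2. $p(X)$ enters a new cell, for some $X\in\mathcal X$; or
3. $p(X)$ stays in a short cell and $j_X$ changes status, for some $X\in\mathcal X$.

There are at most $M$ cuts of the first kind. Prices never fall, so there is at most one cut of the second kind per set and cell.

While $p(X)$ stays in a short cell, the price of $j_X$ varies by less than $\Delta^{-2}$. By Lemma 4(e), it is frozen at only one price. By Lemma 4(d), its frozen stages are then consecutive. So there are at most two cuts of the third kind per set and cell. This proves the bound on the number of intervals.

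Let $J$ be one of them, and suppose $X\in\mathcal X$ is a block of $J$. The cell of $p(X)$ is not short, since otherwise $j_X$ would be settled. Let $\delta=\|p(X)\|>0$ in the first stage of $J$.

Let $\tau$ be the total length of the stages of $J$, other than the last, in which $X$ is active. Since $p(X)\ge1/(nU)$ and $p(X)$ grows by at most $\beta\delta$, we have $\tau\le\beta\delta nU$. Thus
$$M\tau\le\frac{\delta}{2nM}.\tag{8}$$

There are at most $M$ buyers. So in the first stage of $J$, some buyer $i$ has $\|\sum_{j\in X}f_{ij}\|\ge\delta/M$, and some $j\in X$ has $\|f_{ij}\|\ge\delta/(nM)$. By Lemma 4(c) and (8), $f_{ij}$ is nonintegral in every stage of $J$. By Lemma 4(b), $i$ has the status of $X$ throughout $J$.

Since $X$ is unsettled, $i$ is frozen in some stage of $J$. By the cuts of the first kind, she has zero surplus in all of $J$. Her money is an integer, so in the first stage $\|\sum_{l\notin X}f_{il}\|\ge\delta/M$. Hence some $l\notin X$ has $\|f_{il}\|\ge\delta/(nM)$.

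Now $f_{il}$ changes only when $i$ is active, that is, only when $X$ is active. By (8) it too stays nonintegral. So $l$ has the status of $X$ throughout $J$. Buyer $i$ wants both $j$ and $l$, so $l$ belongs to the block $X$, a contradiction. △

**Proof of Theorem 3 :** Let $S$ be the set of frozen goods just after a phase ends. By Lemma 4(a) and (b), $p(S)$ is an integer between $1$ and $M$. By Lemma 4(d), $p(S)$ increased in the preceding stage. So no pair $(S,p(S))$ arises twice, and there are at most $M2^n$ phases.

Next, apply Lemma 13 with $\mathcal X$ the family of blocks of $I$. Every block of a resulting interval contains at least two blocks of $I$, so the number of blocks at least halves. Start from the whole run and recurse. After $\lfloor\log_2n\rfloor+1$ rounds there are $N^{O(\log n)}$ intervals, and all goods are settled on each. A phase can end only between two of them.

Finally, suppose the treewidth is at most $\omega=O(\log^cN)$, where $\omega\ge1$. We may assume $N$ is large. Put $\kappa=\lfloor\log N/\log\log N\rfloor$. Given an interval $I$ with $r$ blocks, delete the settled goods from the graph of the market and contract each block. The resulting minor has at most $\omega r$ edges. Call a block *heavy* if its degree exceeds $2\omega\kappa$. There are at most $r/\kappa$ heavy blocks.

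Let $\mathcal X$ consist of the unions of connected sets of at most $\kappa$ blocks, none of them heavy. Each such set is traced by a walk of at most $2\kappa$ steps inside it. Hence
$$|\mathcal X|\le r(2\omega\kappa+1)^{2\kappa}=N^{O(1)}.$$
Apply Lemma 13. Every block of a resulting interval contains a heavy block or more than $\kappa$ blocks of $I$. So that interval has at most $2r/\kappa$ blocks. The recursion now ends after $O(1+\log n/\log\kappa)=O(\log N/\log\log N)$ rounds. Each round multiplies the number of intervals by $N^{O(1)}$, and the theorem follows. △

## 10 Open Problems

For markets of unrestricted treewidth, a factor of $\log\log N$ separates the exponents in Theorems 2 and 3. In the lower bound it comes from the $O(k)$ nodes that Lemma 8 attaches to every old node. Sharing these among many old nodes might remove it. By Theorem 3, any such construction must have treewidth larger than polylogarithmic.

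Our lower bounds use the rule that all prices outside the maximal tight set rise together. Balanced flows replace it by a rule that compares the surpluses of buyers. We do not know whether polynomial time can be achieved by a rule that looks only at the edges of $\mathcal N$ and its tight sets, and raises the chosen prices until the next event.

## References

[1] B. Birnbaum, N. R. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. In *Proceedings of the ACM Conference on Electronic Commerce*, 2011.

[2] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[3] B. R. Chaudhury and K. Mehlhorn. Combinatorial algorithms for general linear Arrow-Debreu markets. arXiv:1810.01237, 2018.

[4] N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani. Market equilibrium via a primal-dual algorithm for a convex program. *Journal of the ACM*, 55(5), 2008.

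[5] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

[6] D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.

[7] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Proceedings of the ACM Symposium on Theory of Computing*, 2010.

[8] V. V. Vazirani. Spending constraint utilities, with applications to the Adwords market. *Mathematics of Operations Research*, 35(2), 2010. Section and statement numbers refer to the manuscript version.

[9] V. V. Vazirani. Rational convex programs, their feasibility, and the Arrow-Debreu Nash bargaining game. arXiv:1010.4280, 2010.

[10] L. A. Végh. Strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. arXiv:1110.4882, 2011.

[11] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
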